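# Exact Risk-Sensitive Planning under Partial Observability: Singly Exponential Solutions for Power and Logarithmic Utilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marecki and Varakantham showed that, for a piecewise linear utility, the value function of a Risk-Sensitive POMDP is represented by finitely many policies with piecewise bilinear values. The bound implicit in their construction is doubly exponential in the horizon $N$, and other utilities must first be approximated. This paper makes three contributions. (i) It proves a singly exponential bound for every utility that is piecewise a linear combination of powers, logarithms and exponentials, with no singularity on the closure of a piece. Up to a factor that depends on the utility, the wealth range and $|S|$, a set of $(2|S||A||Z|)^{O(|S|N)}$ policies contains an exactly optimal one for every starting belief and every starting wealth in a bounded range. (ii) It computes such a set in singly exponential time when the data are rational and the utility uses only integer powers. (iii) It shows that the order of the exponent is optimal in the worst case, and that some smooth, increasing, concave utility requires doubly exponentially many policies.

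**Keywords:** POMDPs, Utility Theory, Parametric Optimization, Wronskians

## 1. INTRODUCTION

An agent that maximizes the expected utility of its final wealth must adapt its plan both to what it believes and to what it owns. An exact solution of its planning problem is therefore a set of policies that contains an optimal one for every starting belief and wealth.

Marecki and Varakantham [12] introduced Risk-Sensitive POMDPs and described such solutions for piecewise linear utilities. Their theorem gives no bound better than the number of all policies, $|A|^{1+|Z|+\dots+|Z|^{N-1}}$. Later work gave exact dynamic programs for general utilities [3] and finite-dimensional ones for sums of exponentials [1]. To our knowledge, no singly exponential bound was known for the power and logarithmic utilities that are standard in finance.

We prove such a bound for a class that contains these utilities, away from their singularities, and all piecewise linear ones. For a fixed utility, wealth range and number of states, the bound is polynomial in $(|A||Z|)^N$, the size of the search tree for a *single* starting point. We then compute the solution for rational data and integer powers, and show by example where the bound stops.

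## 2. MOTIVATION

Consider an investor with utility $\log w$ who trades for $N$ periods in a market whose regime is hidden. Let $Y$ be the set of possible total returns, which may be exponentially large in $N$. At a fixed belief, the difference between the values of two policies has the form $\sum_{y\in Y}c_y\log(w+y)$.

Two natural ways of counting optimal policies give poor results. We could treat each $\log(w+y)$ as a new linear coordinate, but these functions are linearly independent, so the dimension becomes exponential. We could instead count the new crossings at each backup. A function of the above form can have about $|Y|$ zeros, so this costs a factor $|Y|^N$, with an exponent quadratic in $N$.

Our proof avoids paying for this oscillation at every backup. Once the decisions more than $D$ steps ahead are fixed, the remaining comparisons lie in a function space whose dimension depends on $D$ but not on $Y$. On suitable wealth intervals, that dimension controls the oscillation. We use this fact at the depths $D=1,2,4,\dots$ simultaneously.

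## 3. RISK-SENSITIVE POMDPS

The model has finite sets $S,A,Z$ of states, actions and observations, transition probabilities $P(s'|s,a)$, observation probabilities $O(z|a,s')$, real rewards $R(s,a)$ and a horizon $N\ge1$. The starting belief $b$ lies in the simplex $\mathcal B$ over $S$. The starting wealth $w$ lies in a bounded interval $\mathcal W=[\underline w,\overline w)$ of length $|\mathcal W|$.

A policy $\pi$ maps observation histories to actions; these are the point-based policies of [12]. For a utility $U$, put
$$v_\pi(b,w)=\mathbb E^\pi_b\,U\Big(w+\sum_{n=0}^{N-1}R(s_n,a_n)\Big),\qquad V=\max_\pi v_\pi. \tag{1}$$
Let $\kappa$ be the least size of a set of policies that contains a maximizer for every $(b,w)\in\mathcal B\times\mathcal W$. Let $Y$ be the set of sums of $N$ rewards, so $|Y|\le(|S||A|)^N$.

We call $U$ **piecewise elementary** if $\mathcal W+Y$ is covered by intervals $[x_k,x_{k+1})$, $1\le k\le K$, on each of which $U$ is a linear combination of functions
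$$1,\qquad |w-\gamma|^\alpha,\qquad \log|w-\gamma|,\qquad e^{\lambda w},$$
with real parameters and $\gamma\notin[x_k,x_{k+1}]$. Let $\delta$ be the least distance from a point $\gamma$ to its interval. A **size** of $U$ is any $H\ge2$ that bounds $K$, the total number of terms, all $|\alpha|$, all $|\lambda||\mathcal W|$, and $|\mathcal W|/\delta$.

Piecewise linear utilities have size $O(K)$. If final wealth is at least $\delta>0$, then $\log w$ has size $O(1+|\mathcal W|/\delta)$, and $w^\alpha/\alpha$ has size $O(1+|\alpha|+|\mathcal W|/\delta)$.

Throughout,
$$m=|S|,\qquad \Lambda=(2|S||A||Z|)^{|S|}.$$
The constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

## 4. SOLVING RISK-SENSITIVE POMDPS

### 4.1 Value Iteration on Histories

We work with (1), the objective defined in [12]. Equation (3) of that paper adds the *expected* reward to the wealth, which gives a different quantity when rewards are hidden. For one step with equally likely rewards $\pm1$ and $U(w)=\min(w,0)$, it gives $0$ at $w=0$, whereas (1) gives $-1/2$. We therefore iterate over histories.

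For $h=(a_0,z_1,\dots,a_{N-1},z_N)$, define $p_h(w)\in\mathbb R^m$ by
$$p_h(w)(s_0)=\sum_{s_1,\dots,s_N}U\Big(w+\sum_{n<N}R(s_n,a_n)\Big)\prod_{n<N}P(s_{n+1}|s_n,a_n)\,O(z_{n+1}|a_n,s_{n+1}).$$
Then $v_\pi$ is the sum of $b\cdot p_h(w)$ over the histories consistent with $\pi$. Hence $V$ is the root value of the recursion
$$V_h=b\cdot p_h(w)\ \text{ at leaves},\qquad V_h=\max_{a\in A}\sum_{z\in Z}V_{haz}\ \text{ at inner nodes}. \tag{2}$$

### 4.2 The Size of the Exact Solution

**Theorem.** *For every Risk-Sensitive POMDP the following claims hold.*

1. *If $U$ is piecewise elementary of size $H$, then $\kappa\le H^{O(m)}\Lambda^{O(N)}$.*
2. *If $U$ has $K$ polynomial pieces of degree at most $q$, where $q\ge1$, then $\kappa\le Kq^{O(1)}\Lambda^{O(N)}$.*
3. *In claim 1, suppose that all data are rational and that $U$ uses only constants and integer powers. Then a set of policies meeting the bound, together with their functions $v_\pi$, can be computed exactly in time $(H^m\Lambda^N)^{O(m)}$ times a polynomial in the input length.*

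We prove a statement about arbitrary recursions of the form (2). A **forest** $X$ of height $n$ is a finite collection of such trees of depth $n$, with leaf functions $p_h:I\to\mathbb R^m$ on a compact interval $I$. Its **determinant space** $E(X)$ is spanned by the $m\times m$ determinants whose rows are leaf functions or unit vectors $e_s$.

A **selection** $\sigma$ chooses an action at every inner node. It defines vector functions by
$$p^\sigma_h=p_h\ \text{ at leaves},\qquad p^\sigma_{ha}=\sum_z p^\sigma_{haz},\qquad p^\sigma_h=p^\sigma_{h\sigma(h)}.$$
A **piece** of $X$ is a function $\sum_{\text{roots}}b\cdot p_h^\sigma(w)$ that equals $\sum_{\text{roots}}V_h$ on a nonempty open subset of $\mathcal B\times I$.

To measure oscillation, rescale $I$ to $[-1,1]$ and let $\|f\|_\rho$ be the maximum of $|f|$ on the complex disc $|x|\le\rho$. For $B\ge1$, a finite-dimensional space $E$ of real functions is **$B$-tame on $I$** if each $f\in E$ is holomorphic near $|x|\le32$ and
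$$\|f\|_{32}\le e^B\|f\|_1.$$
Subspaces of a $B$-tame space are $B$-tame.

**Proposition 1.** *If $X$ has $M$ roots and height $n$, and $E(X)$ is $B$-tame on $I$, then $X$ has at most $B^{O(1)}M^m\Lambda^{O(n+1)}$ pieces. Their maximum is $\sum_{\mathrm{roots}}V_h$.*

The proof has five stages. Its analytic lemmas are in the Appendix.

**Stage 1: Samples and patterns.**

The entries of the leaf functions lie in $E(X)$ and so are analytic. Two different functions arising from selections therefore agree only on a nowhere dense set. By continuity, $\sum_{\text{roots}}V_h$ is the maximum of the pieces. Moreover, each piece has a *witness* $(b,w)$ at which it strictly exceeds every different function arising from a selection.

Let $w_1<w_2<\cdots$ be the wealth coordinates of the witnesses. We call them **samples**, and we call a set of consecutive samples a **run**.

A **pattern** $\theta$ consists of a nonempty set $\theta(h)\subseteq A$ at every inner node and a set $\theta_0\subseteq S$. Its **rank** is $|\theta_0|+\sum_h(|\theta(h)|-1)$. Patterns are ordered by inclusion, and one of rank $r$ has at most $3^r$ subpatterns. The **cell** $C(\theta,w)$ consists of the beliefs that vanish on $\theta_0$ and make every action of every $\theta(h)$ optimal in (2). The pattern is **attained** at $w$ if its cell is nonempty.

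Fix an order on $A$, and let $\tau$ select the first action of each $\theta(h)$. Consider the vectors
$$p^\tau_h-p^\tau_{ha}\quad(a\ne\tau(h)),\qquad e_s\quad(s\in S).$$
Those with $a\in\theta(h)$ or $s\in\theta_0$ are the **equality rows** of $\theta$. The others are its **inequality rows**. By backward induction, $C(\theta,w)$ is the polytope given by $b\cdot\mathbf 1=1$, by $b\cdot u=0$ for equality rows $u$, and by $b\cdot u\ge0$ for inequality rows $u$.

Call $X$ **generic** if the following holds for every pattern at every sample: whenever these equations have a solution, the equality rows and $\mathbf 1$ are linearly independent.

We can make $X$ generic by adding $\eta_h\mathbf 1$ to each leaf function, for almost any constants $\eta_h$. To see this, view the equality rows indexed by pairs $(h,a)$ as formal combinations of leaves. A leaf reached from $h$ by taking $a$ and then following $\tau$ occurs in row $(h,a)$, and otherwise only in rows of strictly deeper nodes. Considering a deepest row in a dependency shows that these formal combinations are independent.

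Now suppose that, at a sample, a nontrivial combination of equality rows is a multiple of $\mathbf 1$. If it uses only unit vectors, the multiple is nonzero. Otherwise the perturbation changes the multiple by a nonzero linear form in $\eta$. In both cases the equations are inconsistent for almost all $\eta$, as required.

The perturbation does not change $E(X)$. If it is small, every optimal selection at a witness has that witness's piece as its unperturbed function. It therefore suffices to count the patterns attained at the samples of a generic forest. The remaining stages apply to any finite set of samples.

We use two operations on forests. A **subforest** consists of some nodes of equal depth and their descendants. A **truncation** cuts the forest at some depth and gives the new leaves the functions $p_h^\sigma$ of a selection. Both preserve genericity, since their patterns extend by singletons to patterns of $X$ with the same equality rows.

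In a generic forest, attained patterns have rank at most $m-1$. Call a pattern of rank $m-1$ a **vertex**; its cell has at most one point. Every attained pattern extends to a vertex attained at the same sample. Indeed, take an extreme point of its cell, and record all optimal actions and all zero coordinates there. If this pattern had rank below $m-1$, the cell would contain a segment with that point in its interior.

**Stage 2: Births and events.**

A pattern is **born** at $w_i$ if it is attained there, and either $i=1$ or it is not attained at $w_{i-1}$. Let $\beta(X)$ count all births. Let $\beta_n$ be the maximum of $\beta$ over subforests of height $n$ with at most $m$ roots. Clearly $\beta_0\le2^m$.

We first show that a subforest $X$ of height $n$ with $M$ roots satisfies
$$\beta(X)\le(3M)^m\beta_n. \tag{3}$$
When a pattern is born, so is any attained vertex extending it. Thus $\beta(X)$ is at most $3^m$ times the number of births of vertices.

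Suppose $M>m$, and let a vertex $\theta$ be born at $w_i$. Its non-singleton action sets lie in a set $T$ of at most $m-1$ trees. If the restriction of $\theta$ to $T$ is attained at $w_{i-1}$, its cell there is a single point, and some further tree excludes that point. In every case, then, the restriction of $\theta$ to some $m$ trees containing $T$ is born at $w_i$. This restriction determines the point $C(\theta,w_i)$. That point determines $\theta$, because $\theta$ has maximal rank. This proves (3).

Now let $X$ have at most $m$ roots and height $n\ge1$. Write $X_D$ for the subforest rooted at all its nodes of depth $D$, where $1\le D\le n$.

For an attained pattern $\psi$ of $X_D$ with first selection $\tau$, let $\mathcal P(\psi)$ be the span of its equality rows, the unit vectors, and the functions $p_h^\tau$ at the roots of $X_D$. Let $E(\psi)\subseteq E(X)$ be the span of the determinants with rows in $\mathcal P(\psi)$. Then
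$$\dim E(\psi)\le\big(m(|A||Z|)^D+2m\big)^m\le\Lambda^{2D},\qquad E(\psi)\subseteq E(\psi') \tag{4}$$
whenever $\psi'$ is the restriction of $\psi$ to a greater depth. The inclusion holds because the vector functions above that depth are signed sums of those at that depth. Also, by backward induction, replacing $\tau$ with another selection from $\psi$ changes each $p_h^\tau$ and $p_{ha}^\tau$ only by a combination of equality rows.

Let $\psi$ be an attained pattern of $X_1$. A vertex $\theta$ of $X$ is **near** $\psi$ if its restriction to $X_1$ is a subpattern of $\psi$. There are at most $3^m(m|A|+1)^{2m}=\Lambda^{O(1)}$ such vertices. For each of them, form the determinants
$$d_u=\det(\text{equality rows of }\theta,\ u),$$
where $u$ is $\mathbf 1$, an inequality row of $\theta$ at a root, or an inequality row of $\theta$ whose action or state belongs to $\psi$. These $\Lambda^{O(1)}$ functions are the **certificates** of $\psi$. By the preceding paragraph they lie in $E(\psi)$.

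An **event** is a triple $(\psi,f,i)$ with $i>1$ such that $\psi$ is attained at $w_i$ and its certificate $f$ has different signs at $w_{i-1}$ and $w_i$. Zero counts as a sign. We claim that
$$\beta(X)\le\Lambda^{O(1)}\big(\beta(X_1)+\#\text{events}\big). \tag{5}$$

Let a vertex $\theta$ be born at $w_i$, and let $\varphi$ be its restriction to $X_1$. If $i=1$, charge the birth to $(\varphi,1)$. If some $\psi\supseteq\varphi$ is attained at exactly one of $w_{i-1}$ and $w_i$, charge it to $(\psi,i)$. There are at most $2\beta(X_1)$ such pairs.

In the remaining case we find an event. We have $d_{\mathbf 1}(w_i)\ne0$, so $d_{\mathbf 1}(w_{i-1})=0$ would already give an event of $\varphi$. Otherwise the equations of $\theta$ have a unique solution $b'$ at $w_{i-1}$, and $b'$ violates an inequality row.

- If it violates a row $u$ at a root, put $\psi=\varphi$.
- If not, move towards $b'$ from a point of the nonempty cell $C(\varphi,w_{i-1})$. At the exit point, some row $u$ violated by $b'$ is tight. Add its action or state to $\varphi$ to get $\psi$. This pattern is attained at $w_{i-1}$, and hence at $w_i$.

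By Cramer's rule, the solution of the equations satisfies $b\cdot u=d_u/d_{\mathbf 1}$. This ratio is negative at $w_{i-1}$ and nonnegative at $w_i$, so a certificate of $\psi$ changes sign. Charge the birth to that event. In all cases $\theta$ is near the charged pattern, which proves (5).

With a single sample there are no events. Then (3) and (5) show that a generic forest with $M$ roots and height $n$ has at most
$$M^m\Lambda^{O(n+1)}\ \text{ patterns attained at any one sample.} \tag{6}$$

**Stage 3: Charging events to deeper levels.**

For a pattern $\psi$ of $X_D$, its **event times** are the samples $w_i$ of the events $(\chi,f,i)$ in which $\chi$ restricts to $\psi$. The pattern $\psi$ is attained at all its event times.

**Proposition 2.** *Let $g\ge1$. Suppose that, for every subforest $X$ with at most $m$ roots and height $n\ge1$, and every attained pattern $\psi$ of every $X_D$, certain runs are designated $\psi$-good. Suppose that subruns of good runs are good, and that:*

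*(a) if $D=n$, then $g$ good runs cover the event times of $\psi$;*

*(b) if $D<n$ and $\psi'$ is the restriction of $\psi$ to depth $D'=\min(2D,n)$, then the event times of $\psi$ in any $\psi'$-good run are covered by $\Lambda^{O(D)}$ $\psi$-good runs;*

*(c) if $D=1$, then each $f\in E(\psi)$ changes sign at most $\Lambda^{O(1)}$ times along a $\psi$-good run.*

*Then $\beta_n\le g\Lambda^{O(n+1)}$.*

*Proof.* Fix $X$. For each pattern $\psi$ of $X_D$, cover its event times by the fewest disjoint $\psi$-good runs on which $\psi$ is attained throughout. Let $c_D$ be the total number of runs. A pattern of $X_n$ is attained always or never, so $c_n\le2^mg$.

For $D<n$, intersect each maximal run on which $\psi$ is attained with each run $J$ of the cover of $\psi'$. A nonempty intersection starts at a birth of $\psi$ or at the first sample of $J$.

For fixed $\psi'$ and $J$, at most $\Lambda^{O(D)}$ patterns $\psi$ restrict to $\psi'$ and are attained at that first sample. Indeed, their parts above depth $D'$ are attained in the truncation of $X_D$ given by the first selection of $\psi'$, so (6) applies.

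Applying (b) to each intersection, and (3) to $X_D$, gives
$$c_D\le\Lambda^{O(D)}\big(\beta_{n-D}+c_{D'}\big).$$
By (c) there are at most $\Lambda^{O(1)}c_1$ events. Substitute along $D=1,2,4,\dots$. The exponents form a geometric series, so (5) and (3) give an absolute constant $C$ such that
$$\beta_n\le\sum_{D=1}^n\Lambda^{CD}\beta_{n-D}+\Lambda^{Cn}g.$$
Since $\Lambda\ge2$, induction yields $\beta_n\le g\Lambda^{(C+2)(n+1)}$. ∎

**Stage 4: Lacunary samples.**

The samples are **lacunary at** $c\in I$ if they lie strictly on one side of $c$ and every interval of length one contains at most two of the numbers $\log|w_i-c|$.

**Proposition 3.** *Let a generic forest have $M$ roots, height $n$, and a determinant space that is $B$-tame on $I$. If the samples lie in $I$ and are lacunary, then at most $BM^m\Lambda^{O(n+1)}$ patterns are attained at them.*

*Proof.* Rescale $I$ to $[-1,1]$. Given a basis of an $s$-dimensional tame space $E$ and a set $F$ of $s$ exponents, let $\Delta_F$ be the corresponding minor of the matrix of Taylor coefficients at $c$. Say that $F$ **dominates $E$ at $t$** if it maximizes the *weight* $|\Delta_F|e^{t\Sigma F}$, where $\Sigma F$ is the sum of the elements of $F$. This does not depend on the basis. A run is **stable** for $E$ if one set dominates at $\log|w-c|$ for all its samples $w$.

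Call a run $\psi$-good if it is stable for $E(\psi)$. By (4), Lemma 1(i) gives (a) with $g=\Lambda^{2n}B+1$, and Lemma 1(ii) gives (b) and (c). Now apply Proposition 2 and (3). ∎

**Stage 5: Arbitrary samples.**

Lemma 3 says that a tame space of dimension $k$ becomes $\mathrm{poly}(k)$-tame on intervals that are short compared with their distance from a finite set $\Xi$. Infinitely many such intervals are needed to approach a point of $\Xi$. We use Stage 4 to show that only a few of them contain events.

Let $B_D=\Lambda^{O(D)}$ be the tameness that Lemma 3 provides for $k=\Lambda^{2D}$. For a pattern $\psi$ of $X_D$, now call a run $\psi$-good if it is a single sample or lies in a subinterval of $I$ on which $E(\psi)$ is $B_D$-tame.

*Claim.* If $E(\psi)$ is $B'$-tame on $I'\subseteq I$, then $\mathrm{poly}(B',\Lambda^D)$ $\psi$-good runs cover the event times of $\psi$ in $I'$.

To prove this, take $\Xi$ and $Q$ from Lemma 3, applied on $I'$. Fix $c\in\Xi$ and a side of $c$. Call an integer $j$ *occupied* if some event time $w\in I'$ of $\psi$ on that side has $\lfloor\log|w-c|\rfloor=j$. Choose one such event $(\chi,f,i)$ for each occupied $j$. The chosen times are lacunary at $c$.

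Truncate $X_1$ at the roots of $X_D$, using the first selection of $\psi$. The determinant space of the truncation lies in $E(\psi)$. Each chosen $\chi$ is determined by $\psi$ and by a pattern attained in this truncation at a chosen time. Proposition 3 therefore leaves at most $B'\Lambda^{O(D)}$ possibilities for $\chi$.

Each $\chi$ has $\Lambda^{O(1)}$ certificates, all in $E(\psi)$. By Lemma 3, each nonzero certificate has $O(B')$ zeros in $I'$, and so accounts for $O(B')$ events there. Hence at most $B'^2\Lambda^{O(D)}$ integers are occupied.

Assign each event time in $I'\setminus\Xi$ to a nearest point $c\in\Xi$. The times with a given $c$, side and $j$ lie in an interval of length less than $2e^j$, and their distance from $\Xi$ is at least $e^j$. They are covered by $O(Q)$ intervals of radius $e^j/Q$ centered at some of them. On these intervals $E(\psi)$ is $B_D$-tame. Event times in $\Xi$ are covered by single samples. This proves the claim.

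Let $n$ be the height of the whole forest. The claim with $B'=B$ gives (a) with $g=\mathrm{poly}(B,\Lambda^n)$. With $B'=B_{D'}$ and (4), it gives (b). The zero bound of Lemma 3 gives (c). Proposition 2 and (3) complete the proof of Proposition 1. ∎

**Proof of claims 1 and 2.** Cut $\mathcal W$ at the points $x_k-y$, $y\in Y$. On each resulting half-open interval, every $U(w+y)$ is given by one formula, which extends analytically to the closure.

For claim 2 there are $O(K|Y|)$ intervals. The determinant space of the history tree consists of polynomials of degree at most $qm$. These satisfy $\|f\|_{32}\le32^{qm}\|f\|_1$, so Proposition 1 applies with $B=4qm$.

For claim 1, make $O(H)$ further cuts so that each interval has radius at most $\delta/64$. By Lemma 4, the determinant space is then $(H|Y|)^{O(m)}$-tame on each interval. Apply Proposition 1, use $|Y|^m\le\Lambda^N$, and keep one policy per piece. ∎

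## 5. PRUNING THE DOMINATED FUNCTIONS

To prove claim 3 we need an exact dominance test. The test in [12] relaxes a non-convex program and may retain dominated functions.

Let $f_1,\dots,f_r$ be distinct vector functions whose entries are rational functions without poles on $I$. The function $b\cdot f_j$ is needed in their maximum exactly when, for some $w\in I$, the system
$$b\cdot e_s>0\quad(s\in S),\qquad b\cdot(f_j-f_i)(w)>0\quad(i\ne j) \tag{7}$$
has a solution.

By Gordan's theorem, (7) fails exactly when its rows have a nontrivial nonnegative dependency, which can be taken on a minimal dependent set. The rows span $\mathbb R^m$. By Cramer's rule, the signs of their $m\times m$ determinants determine the minimal dependent sets and the signs of their dependencies. Solvability is therefore constant between consecutive zeros of those determinants that do not vanish identically. It is also an open condition in $w$.

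We isolate these zeros, choose a rational point in each gap, and solve one linear program there. The time is $(r+m)^{O(m)}$ times a polynomial in the degrees and bit lengths.

Now evaluate (2) from the leaves upwards on each wealth interval. Add one observation at a time, as in incremental pruning [4], and prune after every addition and maximization. Store a policy with each function.

Every pruned set is the set of pieces of a forest with at most $|Z|$ roots. By Proposition 1, all sets have size $H^{O(m)}\Lambda^{O(N)}$, even before pruning. Each function is a sum of at most $|Z|^N$ leaf functions. Over a common denominator, its degree and bit length are polynomial in $H$, $\Lambda^N$ and the input length. This proves claim 3. ∎

## 6. EXAMPLES

**The order of the exponent is optimal.** Let $d,N\ge2$. Take $d$ blocks, each with states $u_i,v_i,o_i$ and its own observations $1,\dots,d$. The actions $a\in\{0,1\}$ affect only rewards.

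State $u_i$ persists with probability $\rho=1/(2d)$ and otherwise moves to $v_i$. The other states are absorbing. State $u_i$ emits $j$ with probability $2j/(d(d+1))$, while $v_i$ and $o_i$ emit uniformly within the block. The rewards in $u_i,v_i,o_i$ are $a$, $a/(1-\rho)$ and $-a$.

After observations $j_1,\dots,j_t$ in block $i$, action 1 contributes $d^{-t}(b(u_i)\xi-b(o_i))$ to the expected reward, where
$$\xi=\phi_{j_1}\circ\dots\circ\phi_{j_t}(1),\qquad \phi_j(x)=1+\frac{jx}{d(d+1)}.$$
The maps $\phi_j$ send $[1,1+1/d)$ injectively into disjoint subintervals of itself. The last decision thus has $d^{N-1}$ distinct thresholds for each ratio $b(o_i)/b(u_i)$. These ratios vary independently, so at least $d^{d(N-1)}$ last-step rules are each forced at some belief.

Let $U$ have a positive derivative at some $w\in\mathcal W$. Scale the rewards down until, at these finitely many beliefs, every $U$-optimal policy also maximizes expected reward. Since $|S|=3d$, $|A|=2$ and $|Z|=d^2$, we obtain $\kappa\ge d^{d(N-1)}=\Lambda^{\Omega(N)}$.

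**Smoothness and concavity do not suffice.** Let the agent observe $n$ fair bits, the $t$-th of which pays $3\varepsilon2^{t-1}$ when it equals one. The agent then accepts or declines a gamble paying $\pm\varepsilon$, with odds that make the utility $-e^{-w}$ indifferent. This needs $2n+4$ states, two actions, two observations and horizon $n+2$.

Take a grid $y_i=y_0+3\varepsilon i$ in $(0,1)$, with $\varepsilon$ small, and let $U(w)=-e^{-w}+\eta(w)$. Here $\eta$ is a sum of smooth bumps of radius less than $\varepsilon$ around the grid points. Choose their signs so that every sign word of length $2^n$ occurs consecutively.

With starting wealth $y_i$ and bits encoding $j$, declining beats accepting by $\eta(y_{i+j})$. Every decision rule is therefore forced at some starting wealth, and $\kappa\ge2^{2^n}$ for $\mathcal W=[0,1)$.

Place the grids for different $n$ in disjoint subintervals. Make the bumps so small that their total is $C^\infty$, with $|\eta'|,|\eta''|<1/e$. Then a single smooth, increasing, strictly concave utility gives this lower bound for every $n$.

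## 7. CONCLUSIONS AND RELATED WORK

For piecewise elementary utilities, exact solutions of Risk-Sensitive POMDPs have size exponential in the horizon, with an exponent of the best possible order. We have not optimized its constant. We also do not treat singularities at the boundary of a piece, and our algorithm does not cover logarithms, exponentials or non-integer powers.

The closest work is [12], which extended the functional value iteration of Liu and Koenig [11] to partial observability. Bäuerle and Rieder [3] treat general utilities through a joint belief on the state and the accumulated cost. Afsardeir et al. [1] obtain a finite-dimensional state for sums of exponentials and reach other utilities by approximation. Our concern is instead the size of the exact solution.

Counting pieces is a problem of parametric optimization. With one linear parameter, formulas and series-parallel graphs have linearly many [5, 8]. For shortest paths with polynomial weights, the Davenport–Schinzel argument of Gajjar and Radhakrishnan [7] has the degree in the exponent. For the trees (2), Proposition 1 is polynomial in the degree.

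Several ingredients have earlier sources. Inequality (3) is a time-dependent relative of the reduction of large Minkowski sums to small ones by Weibel [16] and by Montúfar, Ren and Zhang [13]. Certificates and events come from kinetic data structures [2]. Tameness is a uniform Bernstein index, whose connection with linear differential equations is developed in [9]. Wronskians are used to count zeros in [10, 15]. Dominating sets are an approximate form of optimal bases of valuated matroids [6]. The contribution here is the charging scheme of Stage 3 and its two successive applications in Stages 4 and 5.

## APPENDIX

Throughout, $I=[-1,1]$. Suppose that $F$ dominates $E$ at $t$, with center $c$. Then $E$ has the **reduced basis**
$$g_i=(x-c)^i+\sum_{j\notin F}a_{ij}(x-c)^j,\qquad i\in F.$$
By Cramer's rule, $|a_{ij}|e^{t(j-i)}\le1$. If $F$ dominates on $[t-G,t+G]$, applying this at the two endpoints gives
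$$|a_{ij}|e^{t(j-i)}\le e^{-G|j-i|}. \tag{8}$$
Log-weights are linear in $t$, so a set that dominates at two points also dominates between them.

**LEMMA 1.** *Let $E\ne0$ be $B$-tame of dimension at most $k$, where $k\ge2$, and let $c\in I$.*

*(i) The ray $(-\infty,\log4]$ is covered by $kB+1$ intervals, on each of which one set $F$ with $\Sigma F\le kB$ dominates.*

*(ii) Let the samples be lacunary at $c$, and let $J$ be a run that is stable for $E$. For every nonzero subspace $E'$, the run $J$ splits into $\mathrm{poly}(k)$ runs that are stable for $E'$. Every $f\in E$ changes sign at most $\mathrm{poly}(k)$ times along $J$.*

PROOF. (i) The Taylor series at $c$ converge on a disc of radius 31, so dominating sets exist for $t\le\log4$. Let $F^*$ dominate at $\log4$. Its reduced basis satisfies $|g_i|\le2\cdot4^i$ on $|x-c|\le2$. Cauchy's estimate and tameness give
$$31^i\le\|g_i\|_{32}\le2e^B4^i, \tag{9}$$
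so every $i\in F^*$ is at most $B$. The logarithm of the maximal weight is convex in $t$, and its slopes are the integers $\Sigma F$ of the dominating sets. To the left of $\log4$ they lie between $0$ and $\Sigma F^*\le kB$. This proves (i).

(ii) Let $F$ dominate $E$ on the interval $T$ spanned by the numbers $\log|w-c|$, $w\in J$. Put $G=k\log k+1$ and $s=\dim E'$.

First let $t\in T$ be at distance at least $G$ from the ends of $T$. Express a basis of $E'$ in the reduced basis of $E$. By the Cauchy–Binet formula and (8), the $E'$-weight of a set not contained in $F$ is at most $\binom ks s!\,e^{-G}<1$ times the largest $E'$-weight of a subset of $F$. Thus only subsets of $F$ dominate $E'$ at $t$.

Next suppose that $F_1$ and $F_2$ dominate $E'$ at $t-G$ and $t+G$, respectively. For $i\in F_1$ and $j\in F_2$, let $a_{ij}$ be the $j$-th Taylor coefficient of the $i$-th reduced basis element for $F_1$. Define $a'_{ji}$ in the same way for $F_2$. The matrices
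$$\big(a'_{ji}e^{t(i-j)}\big)\quad\text{and}\quad\big(a_{ij}e^{t(j-i)}\big)$$
are inverse to each other. In both, the entries with $j<i$ have modulus at most $e^{-G}$.

Fix an integer $\ell$, and restrict their product to the rows and columns in $F_2\cap[0,\ell)$. The restriction is an identity matrix. The terms with $i\ge\ell$ contribute a matrix of norm at most $k^2e^{-2G}<1$, so the terms with $i<\ell$ contribute an invertible matrix. Comparing ranks,
$$|F_2\cap[0,\ell)|\le|F_1\cap[0,\ell)|\qquad\text{for all }\ell.$$
If both sets lie in $F$, the sum of the positions of their elements in $F$ therefore strictly increases from $F_1$ to $F_2$, unless $F_1=F_2$. This sum is at most $k^2$.

Choose dominating sets for $E'$ on a grid of step $2G$ in $T$, staying at distance $G$ from the ends. They change at most $k^2$ times. The grid steps with a change, together with the two end segments, contain $O(k^2G)$ samples, which we make into singleton runs. The remaining samples form at most $k^2+1$ stable runs.

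Finally, take $E'$ to be the span of $f\ne0$. Consider a stable run, and a sample whose logarithmic distance from both ends of the run is at least 2. By (8), one Taylor term there exceeds the sum of the moduli of all the others. Hence $f$ has a constant sign on all but $O(1)$ samples of the run. ∎

For a basis $f_1,\dots,f_s$, let $W_j$ be the Wronskian of $f_1,\dots,f_j$, and put $W_0=1$. These **leading Wronskians** are not identically zero, since the functions are analytic and independent.

**LEMMA 2.** *Let $B\ge1$, and let $E$ have dimension $s$ and be holomorphic near $|x|\le33$. Suppose that the leading Wronskians of some basis satisfy*
$$|W_j'/W_j|\le B\big(1+1/\mathrm{dist}(x,\Omega)\big)$$
*on that disc, for a set $\Omega$ of at most $B$ points. Then $E$ is $\mathrm{poly}(s,B)$-tame.*

PROOF. Put $u_j=W_j'/W_j-W_{j-1}'/W_{j-1}$. For $f\in E$, let $y_0=f$ and $y_j=y_{j-1}'-u_jy_{j-1}$. By the classical Frobenius factorization, $y_j$ is the Wronskian of $f_1,\dots,f_j,f$ divided by $W_j$. Hence $y_s=0$, and $(y_0,\dots,y_{s-1})$ solves the linear system $y_{j-1}'=u_jy_{j-1}+y_j$.

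Let $d=1/(4B+4)$. Choose a circle about 0 with radius in $[32,33]$ and a horizontal line with height in $[0,1/2]$, both at distance at least $d$ from $\Omega$. Let $x_0$ be the point of the line on the imaginary axis.

The $u_j$ are holomorphic and bounded by $\mathrm{poly}(B)$ on $|x-x_0|\le d/2$. Cauchy's estimate on $s$ nested discs gives $|y_j(x_0)|\le\mathrm{poly}(s,B)^s\|f\|_1$.

Follow the line from $x_0$ to the circle, and then go around the circle. This path has length $O(1)$, and $|u_j|\le\mathrm{poly}(B)$ along it. Gronwall's inequality bounds $|f|$ on the circle by $e^{\mathrm{poly}(s,B)}\|f\|_1$. The maximum principle finishes the proof. ∎

**LEMMA 3.** *Let $E$ be $B$-tame of dimension at most $k$, where $k\ge2$. Each nonzero $f\in E$ has $O(B)$ zeros in $I$. Moreover, there are a set $\Xi\subseteq I$ containing $\pm1$ and a number $Q\ge1$, with $|\Xi|,Q\le\mathrm{poly}(k,B)$, such that $E$ is $\mathrm{poly}(k)$-tame on $[w-r,w+r]$ whenever $w\in I$ and $0<r\le\mathrm{dist}(w,\Xi)/Q$.*

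PROOF. We use a standard fact. Let $f\not\equiv0$ be holomorphic near $|x|\le16$, with $\|f\|_{16}\le e^L\|f\|_1$ and $L\ge1$. Then there is a set $\Omega_f$ of $O(L)$ points, containing the zeros of $f$ in $|x|\le2$, such that
$$|f'/f|\le O(L)\big(1+1/\mathrm{dist}(x,\Omega_f)\big)\qquad(|x|\le2). \tag{10}$$
This is Jensen's formula together with Landau's lemma [14, §3.9, Lemma α], applied on the disc of radius 15 about a point where $\|f\|_1$ is attained. It gives the first assertion.

We next show that the Wronskian $W$ of any $s$-dimensional subspace satisfies
$$\|W\|_{16}\le e^{\mathrm{poly}(k,B)}\|W\|_1. \tag{11}$$
A change of basis only rescales $W$. So take $c=0$ and the reduced basis of the subspace for $F^*$, as in Lemma 1(i). Then $|\Delta_{F^*}|=1$, and (9) with Cauchy's estimate gives $\|W\|_{16}\le e^{\mathrm{poly}(k,B)}$.

Let $G\ge2$. By Lemma 1(i), some set $F$ with $\Sigma F\le kB$ dominates on $[t-G,t+G]$, for some $t\in[-2G(kB+1),0]$. By (8), its reduced basis satisfies
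$$|e^{-ti}g_i(e^tx)-x^i|\le2^{kB+3}e^{-G}\qquad(|x|\le2).$$
The Wronskian of the monomials $x^i$, $i\in F$, at $x=1$ is a Vandermonde determinant, and so is a nonzero integer. The entries of its matrix are at most $(kB)^k$. For a sufficiently large $G=\mathrm{poly}(k,B)$, Cauchy's estimate therefore shows that the Wronskian of the functions $e^{-ti}g_i(e^tx)$ has modulus at least $1/2$ at $x=1$. Undoing the scaling, and using that $F$ dominates at $t\le0$,
$$|W(e^t)|\ge\tfrac12|\Delta_F|e^{t\Sigma F-t\binom s2}\ge\tfrac12e^{t\Sigma F^*}\ge e^{-\mathrm{poly}(k,B)}.$$
This proves (11).

Apply (10) and (11) to the leading Wronskians of a basis of $E$. We obtain a set $\Omega$ and a number $L\ge1$, with $|\Omega|,L\le\mathrm{poly}(k,B)$, such that $|W_j'/W_j|\le L(1+1/\mathrm{dist}(x,\Omega))$ on $|x|\le2$. Let $\Xi$ consist of $\pm1$ and the points of $I$ nearest to the points of $\Omega$, and let $Q=66L$.

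If $d=\mathrm{dist}(w,\Xi)>0$, then $d\le1$ and $|W_j'/W_j|\le3L/d$ on $|x-w|\le d/2$. Rescale $[w-r,w+r]$ to $[-1,1]$. The logarithmic derivatives are then at most 1 on the disc of radius 33. Lemma 2 applies with $B=1$ and no exceptional points. ∎

**LEMMA 4.** *Let $U$ be piecewise elementary of size $H$. Consider a subinterval of $\mathcal W$ of radius at most $\delta/64$ on which every $U(w+y)$, $y\in Y$, is given by one formula. On its closure, the determinant space of the history tree is $(H|Y|)^{O(m)}$-tame.*

PROOF. Rescale the closure to $[-1,1]$. The entries of the leaf functions are linear combinations of 1 and of $\Gamma\le H|Y|$ powers, exponentials and logarithms. Their singular points have modulus at least 64. Let $\Pi$ be the monic polynomial with these points as simple roots, and let $l$ be the vector of the logarithms.

The determinant space lies in the span $E$ of the products of at most $m$ of these functions, and $s=\dim E\le(\Gamma+1)^m$. Each product has the form $\Phi\,l^\nu$, where $l^\nu$ is a monomial in the logarithms. Here $|\Phi'/\Phi|\le mH$ on $|x|\le33$. Also, $\Pi\Phi'/\Phi$ and the entries of $\Pi l'$ are polynomials of degree at most $\Gamma$. By induction on $n$, for every constant vector $\mu$,
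$$\frac{d^n}{dx^n}\big[\Phi\,(l+\mu)^\nu\big]=\Phi\,\Pi^{-n}\,q_n(x,l+\mu), \tag{12}$$
where the polynomial $q_n$ does not depend on $\mu$ and has degree at most $n\Gamma$ in $x$.

Order the products by their total degree in $l$, and extract a basis of $E$ greedily. Replacing $l$ with $l+\mu$ adds to each basis element a combination of earlier ones. It therefore leaves every leading Wronskian unchanged. At any given $x$ we may thus take $\mu=-l(x)$ in (12), which gives
$$W_j=\Phi_1\cdots\Phi_j\,\Pi^{-j(j-1)/2}\,r_j,$$
where $r_j$ is a nonzero polynomial of degree at most $j^2\Gamma$.

Let $\Omega$ be the set of roots of $r_1,\dots,r_s$. The hypothesis of Lemma 2 then holds with $B=\mathrm{poly}(s,\Gamma,m,H)=(H|Y|)^{O(m)}$, and the lemma follows. ∎
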